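# From Linear to Exponential: Depth Sets the Sample Complexity of Small-Batch Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon flattens the spectrum of every gradient, and with full batches it loses the preference of gradient descent for low-rank predictors. Recent work uses a diagonal model to argue that mini-batch noise brings this preference back. Is the recovered bias strong enough to generalize from few samples, and exactly how strong is it? We answer this for deep matrix sensing. We analyze the discrete momentum-free algorithm with true mini-batch gradients and random initialization. At depth $L$, one pass of small-batch Muon recovers a rank-one $d\times d$ matrix from $d^{1+1/N_L}$ samples, and we prove a lower bound that matches up to logarithmic factors. The effective depth $N_L=2,4,6,10,14,\dots$ grows like $2^{L/2}$, whereas the diagonal model suggests $L$. The cause is a cascade that is absent from that model: the outer layers filter the gradient noise seen by the inner ones, so each layer grows like the square of its outer neighbor. From the same initialization, full-batch Muon needs nearly $d^2$ samples. Small batches therefore give a polynomial gain in generalization, although no fixed depth reaches the optimal order $d$.

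## 1 Introduction

An overparameterized network generalizes only if training selects a simple predictor among those that fit the data. Matrix sensing makes this quantitative. An arbitrary $d\times d$ matrix requires $d^2$ measurements. Gradient descent on a factorized model with small initialization recovers a rank-one matrix from about $d$ of them (Li et al., 2018; Soltanolkotabi et al., 2023).

Muon (Jordan et al., 2024) appears to give up this advantage, because its full-batch dynamics grow all singular values together (Dragutinović et al., 2026; Rhee et al., 2026). Jacobs and Burkholz (2026) proposed that batch noise repairs this by smoothing the matrix sign. With aligned, balanced factors and diagonal noise, they found that a mode initially grows like $t^L$. For diagonal networks they derived an $L_{1+1/L}$ regularizer. These results leave open whether the matrix algorithm learns a low-rank target from fewer than $d^2$ samples.

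We show that it does, and we determine the exponent. Define

$$
w_\ell=2^{\min(\ell,\,L+1-\ell)-1},\qquad 
N_L=\sum_{\ell=1}^Lw_\ell=\begin{cases}2^{L/2+1}-2,&L\text{ even},\\ 3\cdot2^{(L-1)/2}-2,&L\text{ odd}.\end{cases}
$$

Under small-batch Muon, the top singular value of layer $\ell$ grows like $t^{w_\ell}$. The learned feature therefore grows like $t^{N_L}$, and the sample complexity is $d^{1+1/N_L}$.

| Depth $L$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Full-batch Muon, same initialization (lower bound) | $d^2$ | $d^2$ | $d^2$ | $d^2$ | $d^2$ |
| Minimum Schatten-$(1+1/L)$ norm (lower bound) | $d^{3/2}$ | $d^{4/3}$ | $d^{5/4}$ | $d^{7/6}$ | $d^{11/10}$ |
| **Small-batch Muon (upper and lower bound)** | $d^{3/2}$ | $d^{5/4}$ | $d^{7/6}$ | $d^{15/14}$ | $d^{63/62}$ |

*Table 1: Samples needed to recover a rank-one matrix, up to logarithmic factors.*

**Contributions.**

- **A cascade across layers.** The expected speed of a layer is governed by the weaker of the two amplifications supplied by the layers before and after it (Propositions 4.1 and 4.2).
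- **Generalization from small batches.** With a constant step size, Muon recovers every rank-one target from $\tilde O(d^{1+1/N_L})$ samples (Theorem 4.3). We use no alignment assumption and no continuous-time approximation.
- **A matching limit on the simplicity bias.** For targets of any rank below $d$, and initializations of any overall size, the predictor has stable rank $\tilde\Omega(d\,(d/n)^{N_L})$ after $n$ samples (Theorem 5.1).
- **The cost of large batches.** Full-batch Muon interpolates before it learns (Theorem 5.4). At depth two we bound the stable rank at every batch size (Theorem 5.5).

## 2 Related Work

**Sequential learning under Muon.** Following Saxe et al. (2014), several analyses reduce Muon to decoupled singular modes (Dragutinović et al., 2026; Rhee et al., 2026; Sabanayagam and Lucey, 2026). Ma et al. (2026) prove convergence rates for fully observed factorization. The closest work is Jacobs and Burkholz (2026), from which we take the question and the idea that noise smooths the sign. Our mini-batch noise is isotropic and scales with the loss, as theirs does, but it acts on all $d^2$ entries. This does not contradict their diagonal results. It shows that their exponent does not carry over to matrices when $L\ge3$.

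**Stochastic spectral updates.** Chen et al. (2026) expand the mean matrix sign under isotropic noise in fixed dimension. Paquette et al. (2026) derive high-dimensional risk curves for a single matrix layer, rigorously for a regularized sign. Their drift kernel for two fixed data covariances is a relative of our one-step estimates. In our setting the other layers play the role of these covariances. They are learned, and they become arbitrarily ill conditioned.

**Implicit bias and generalization.** Gronich and Vardi (2026) and Li et al. (2026) study margin maximization by Muon and by mini-batch steepest descent. Braun et al. (2026) study overfitting of spectral descent in classification. Donhauser et al. (2022) analyze vector $L_p$ interpolators with $p$ close to one. We know of no earlier matching sample complexity bounds for Muon on a deep factorization. The last stage of our recovery proof borrows two ideas: the form of the balanced gradient flow (Arora et al., 2018), and the use of homogeneity to bound gradients from below (Lyu and Li, 2020).

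## 3 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Singular values are $s_1\ge s_2\ge\cdots$, and $|M|=(M^\top M)^{1/2}$. The stable rank is $\operatorname{sr}(M)=\|M\|_F^2/\|M\|^2$. The matrix $Z$ has independent standard Gaussian entries.

We let $d\to\infty$. The depth $L\ge2$ and batch size $B\ge2$ are fixed unless stated otherwise, and $N=N_L$. Constants $c,C$ may depend on $L$ and $B$. A *polylog* is a fixed power of $\log d$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogs. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $d^{-\omega(1)}$.

**Deep matrix sensing.** The target $W_*\in\mathbb R^{d\times d}$ has rank $r<d$ and $\|W_*\|_F=1$. A sample is a standard Gaussian matrix $X$ with label $\langle X,W_*\rangle$. The predictor is $W=W_L\cdots W_1$, with square layers. We write

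$$
P_\ell=W_L\cdots W_{\ell+1},\qquad Q_\ell=W_{\ell-1}\cdots W_1,\qquad E=W_*-W,
$$

where empty products equal $I$. The test error is $\|E\|_F^2$. We initialize $W_\ell(0)=\alpha_\ell U_\ell$, with $\alpha_\ell>0$ and independent Haar orthogonal $U_\ell$.

**Steepest descent.** Let $\operatorname{Sign}(M)=M|M|^{-1}$. At each step, Muon without momentum draws $B$ fresh samples and updates all layers simultaneously:

$$
W_\ell(t+1)=W_\ell(t)+\eta_tO_\ell,\qquad O_\ell=\operatorname{Sign}(P_\ell^\top GQ_\ell^\top),\qquad G=\sum_{b=1}^B\langle X_b,E\rangle X_b. \tag{1}
$$

A run of $T$ steps uses $n=BT$ samples. The step sizes are deterministic and positive. We assume $\eta_0\notin\{\alpha_1,\dots,\alpha_L\}$, which keeps all layers invertible almost surely (Appendix A.1).

**Batch noise.** The law of the gradient is explicit.

**Lemma 3.1.** *Let $H=E/\|E\|_F$. Given the past, and after multiplication by a positive random scalar, $G$ has density $\varphi(\langle G,H\rangle)$ relative to the standard Gaussian law, where $\varphi(x)=c_Bx_+^{B-1}$.*

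*Proof.* Write $X_b=g_bH+X_b^\perp$ with $X_b^\perp\perp H$. Then $G=\|E\|_F\,|g|\,(|g|H+Z^\perp)$, where $Z^\perp$ is standard Gaussian on $H^\perp$ and independent of $|g|\sim\chi_B$. $\square$

The scalar does not affect (1), so from now on $G$ has this density. We write $\mathbb P_H$ and $\mathbb E_H$ for its law and expectation. By Cauchy–Schwarz,

$$
\mathbb P_H(G\in\mathcal A)\le C\,\mathbb P(Z\in\mathcal A)^{1/2}. \tag{2}
$$

## 4 Spectral Dynamics

We first estimate one expected update from above and below. We then follow the whole trajectory. For invertible $P,Q$ and $\|H\|_F=1$, define the *drift* and the *gain*

$$
\Psi=\mathbb E_H\operatorname{Sign}(P^\top GQ^\top),\qquad J=\sqrt d\,\langle H,P\Psi Q\rangle .
$$

Each statement below also has a transposed version.

**The speed of a layer.** Call an invertible matrix *$\Lambda$-regular* if its squared Frobenius norm is at most $\Lambda d$ and at least $d/\Lambda$ of its singular values are at least $1/\Lambda$. This allows large spikes, and it allows most singular values to be arbitrarily small.

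**Proposition 4.1 (Speed limit).**

*(a) If $P,Q$ are $\Lambda$-regular for a polylog $\Lambda\ge\log d$, then $\|\Psi\|_F\le\Lambda^C\min(\|P\|,\|Q\|)/\sqrt d$.*

*(b) If $Q=I$, then $\|\Psi\|_F\le C/\sqrt d$. Moreover, $\|\Psi(I-vv^\top)\|_F\le C\|H-uv^\top\|_F/\sqrt d$ for all unit vectors $u,v$.*

*(c) For every matrix $D$, $\mathbb P_H\big(|\langle D,\operatorname{Sign}(P^\top GQ^\top)\rangle|>x\|D\|_F\big)\le Ce^{-x^2/4}$. In particular, $\|\Psi\|_F\le C$.*

**Proposition 4.2 (Gain).** *Suppose $\|P\|_F,\|Q\|_F\in[\sqrt d/2,2\sqrt d]$ and $\|P\|,\|Q\|=o(\sqrt d)$.*

*(a) If $x$ is a top left singular vector of $P$ and $z$ is a top right singular vector of $Q$, then*

$$J\ge c\,\|P\|\|Q\|\min(\|P\|,\|Q\|)\,(x^\top Hz)^2.$$

*(b) If $P=I$, then $J\ge c\operatorname{tr}\big(H|Q|^2(I+|Q|)^{-1}H^\top\big)$.*

Both are proved in Appendix A. To see where the minimum comes from, take $P=\operatorname{diag}(p,1,\dots,1)$ and $Q=\operatorname{diag}(q,1,\dots,1)$. The first row and column of $PGQ$ create singular values of order $p\sqrt d$ and $q\sqrt d$. A signal in the corner entry is multiplied by $pq$, and the sign responds to it with size $pq/((p+q)\sqrt d)$. A layer accelerates only if the signal is amplified on both sides of it.

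**The cascade.** The outer layers have nothing on one side, so they grow linearly. The next layers move at a speed proportional to $t$ and grow quadratically. In general,

$$
w_\ell=1+\sum_{j<\ell}w_j\qquad\text{for }\ell\le(L+1)/2. \tag{3}
$$

**Theorem 4.3 (Recovery).** *For each $\varepsilon\in(0,1)$ there is $K$ such that the following holds whenever $d^{1+1/N}\log^Kd\le T\le d^2$. There are a constant step size $\eta$ and scales*

$$\alpha_1=\alpha_L=\lambda\alpha,\qquad \alpha_2=\dots=\alpha_{L-1}=\alpha,$$

*with $1/\lambda$ and $1/\|W(0)\|_F$ polylogs, such that for every rank-one target $W_*=uv^\top$, w.o.p.*

$$
\|W(T)-W_*\|_F\le\varepsilon .
$$

*Moreover, with $\rho=\eta t/(\alpha_1\sqrt d)$, throughout the range $1\le\rho\le d^{1/(2N)}/\log^Kd$,*

$$
\|W_\ell(t)\|=\alpha_\ell\,\tilde\Theta(\rho^{w_\ell}),\qquad u^\top W(t)v=\alpha_1\cdots\alpha_L\,\tilde\Theta(\rho^{N}).
$$

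*Proof sketch.* Proposition 4.1 bounds the growth of each layer. Proposition 4.2 and an inequality for products show that, however the overlap $u^\top Wv$ is shared among the layers, some layer increases it at the matching rate. The signal overtakes the $d$ singular values of the initialization when $\rho^N\approx\sqrt d$. Keeping the accumulated noise below the initialization takes $T\approx d\rho^2$ steps. A separate estimate for the outer layers then drives the test error down. Appendix B contains the proof.

## 5 Implicit Regularization

We now show that this bias cannot be strengthened by a smaller initialization or by a wide class of schedules. Let $\tau_t^2=\max_\ell\alpha_\ell^2+\sum_{s<t}\eta_s^2$, the natural scale of the weights at time $t$.

**Theorem 5.1 (Limit of the simplicity bias).** *For each $K_0$ there is $K$ such that the following holds. Let $\max\alpha_\ell/\min\alpha_\ell\le\log^{K_0}d$. Suppose the step size is constant, or that $\eta_t\le\tau_t/\log^Kd$ for all $t$. Then for every target and every $T\ge d$, w.o.p.*

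$$
\operatorname{sr}(W(T))\ge\tilde\Omega\big(d\,(d/n)^{N}\big).
$$

*Proof sketch.* The speed limit bounds the operator norm as long as the partial products remain regular. It remains to exclude that they collapse to low rank by themselves. Each layer's first-order contribution to the change in $W$ is the gradient of a convex function of $G$. Consequently the noise injected by different layers cannot cancel, and it keeps rebuilding a bulk of singular values. Appendix C contains the proof.

**Corollary 5.2 (Sample complexity).** *Under these assumptions, the test error is at least $1-o(1)$ w.o.p. unless $n\ge\tilde\Omega(d\,(d/r)^{1/N})$. For rank-one targets, the sample complexity is therefore $\tilde\Theta(d^{1+1/N_L})$.*

*Proof.* Since $|\langle W,W_*\rangle|\le\sqrt r\|W\|$, we have $\|E\|_F^2\ge1-r/\operatorname{sr}(W)$. The hyperparameters of Theorem 4.3 satisfy the assumptions of Theorem 5.1. $\square$

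**Comparison with norm minimization.** The matrix analogue of an $L_{1+1/k}$ regularizer obeys a bound of the same form.

**Proposition 5.3.** *Fix $k\ge1$ and let $d\le n\le cd^2$. W.o.p., the matrix $\hat W$ of least Schatten-$(1+1/k)$ norm that fits $n$ samples has $\operatorname{sr}(\hat W)\ge d\,(cd/n)^k$.*

For $L\ge3$, small-batch Muon therefore needs polynomially fewer samples than the Schatten-$(1+1/L)$ interpolator. Its exponent corresponds to $k=N_L$.

**Large batches.** The full-batch flow is $\dot W_\ell\in\partial\|\cdot\|_*(P_\ell^\top GQ_\ell^\top)$, where $G$ sums over all $n$ samples. The right side equals the matrix sign whenever its argument is invertible.

**Theorem 5.4 (Full batch).** *Let $\sigma=\|W(0)\|_F\le1$ and $d\le n\le c\sigma^2d^2$. W.o.p., every solution of the full-batch flow reaches zero training error. At the first such time, $\|W-W(0)\|_F\le C\sqrt n/d$.*

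At the initialization of Theorem 4.3, $1/\sigma$ is a polylog. The flow then fits up to $d^2/\mathrm{polylog}$ samples while its test error stays at $1-o(1)$.

**Theorem 5.5 (Every batch size at depth two).** *Let $L=2$, with arbitrary step sizes and initial scales, and let $B$ depend on $d$ in any way. There is an absolute constant $c>0$ such that, if $d\le n\le cd^2$, then w.o.p.*

$$
\operatorname{sr}(W(T))\ge c\,d\,\big(\max(B,d)/n\big)^2 .
$$

So at depth two, no batch size or schedule lets one pass beat $d^{3/2}$. At a fixed sample budget, batches larger than $d$ raise the lower bound on the stable rank. The last three results are proved in Appendix D.

## 6 Discussion and Conclusion

In deep matrix sensing, the simplicity bias created by small batches has a precise statistical value: it lowers the sample complexity of Muon from about $d^2$ to $d^{1+1/N_L}$. At depth two this remains a factor $\sqrt d$ behind gradient descent. The gap in the exponent then closes exponentially fast with depth. The mechanism depends on off-diagonal noise and drives the layers far out of balance, so balanced mode-by-mode models cannot detect it.

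The results concern linear networks, Gaussian measurements and the exact matrix sign without momentum. The recovery theorem covers rank-one targets and fixed batch sizes. Matching upper bounds for higher rank and for growing batches remain open, as do small batches with repeated passes. We have not optimized the logarithmic factors, and we report no experiments.

## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- G. Braun, I. Hashimoto, M. Imaizumi. Overfitting of spectral gradient descent. arXiv:2609.32270, 2026.
- X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? arXiv:2610.31728, 2026.
- B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. Comm. Math. Phys., 2006.
- K. Donhauser, N. Ruggeri, S. Stojanovic, F. Yang. Fast rates for noisy interpolation require rethinking the effect of inductive bias. ICML, 2022.
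- S. Dragutinović, Y. Zhang, R. Ranganath. To use or not to use Muon. arXiv:2603.00742, 2026.
- Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
- E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.
- T. Jacobs, R. Burkholz. From parallel to sequential: Small-batch noise restores simplicity bias of Muon. arXiv:2610.16868, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- J. Li, X. Tang, D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.
- Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- J. Ma, Y. Huang, Y. Chi, Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
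- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.
- E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, C. Paquette. Phases of Muon. arXiv:2605.09552, 2026.
- M. Rhee, J. Simon, D. Karkada. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.
- M. Sabanayagam, S. Lucey. Optimizer geometry sets the pace. arXiv:2610.04249, 2026.
- A. Saxe, J. McClelland, S. Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
- M. Soltanolkotabi, D. Stöger, C. Xie. Implicit balancing and regularization. COLT, 2023.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## Appendix A: One-Step Estimates

### A.1 Standard facts

Besides scalar concentration and Hoeffding's inequality for Rademacher sums of vectors, we use the following results.

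- **Matrix Azuma** (Tropp, 2012). A $d\times d$ martingale started at zero, with increments of operator norm at most $a_s$, exceeds norm $x(\sum a_s^2)^{1/2}$ with probability at most $2de^{-x^2/8}$.
- **Chevet** (see Gordon, 1985). $\mathbb E\|PZQ\|\le\|P\|\|Q\|_F+\|P\|_F\|Q\|$.
- **Gordon** (1985), combined with Gaussian concentration. Let $\mathcal N\le b\|\cdot\|_F$ be a norm and $X_1,\dots,X_n$ independent copies of $Z$. With probability at least $1-2e^{-n/2}$, every unit $a\in\mathbb R^n$ satisfies

$$
\Big|\mathcal N\Big(\sum_i a_iX_i\Big)-\mathbb E\,\mathcal N(Z)\Big|\le2b\sqrt n. \tag{4}
$$

**Invertibility.** Suppose that all layers are invertible and no $W_\ell/\eta_t$ is orthogonal, as holds at $t=0$. Then $E\neq0$, and $O_\ell$ has a density relative to Haar measure. The analytic function $O\mapsto\det(W_\ell+\eta_tO)$ vanishes identically on neither component of the orthogonal group. To see this, work in singular bases and test $I$ and $I-2e_ie_i^\top$, where $s_i(W_\ell)\ne\eta_t$. The function $\|W_\ell+\eta_tO\|_F^2$ is nonconstant on each component, so it almost surely differs from $d\eta_{t+1}^2$. Both properties therefore persist.

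In the rest of this appendix we change bases so that $P=\operatorname{diag}(p_i)$ and $Q=\operatorname{diag}(q_j)$, with positive nonincreasing entries. Put $M=PZQ$ and $O=\operatorname{Sign}(M)$, so that $\Psi=\mathbb E[\varphi(\langle Z,H\rangle)O]$. Flipping the sign of a row or column of $Z$ flips the same row or column of $O$.

### A.2 Proof of Proposition 4.1(b) and (c)

The rows of $O$ are unit vectors, and their joint law is invariant under sign flips. Hoeffding's inequality and (2) give (c).

If $Q=I$, then $O$ is Haar distributed, so $\mathbb E\langle D,O\rangle^2=\|D\|_F^2/d$. Hence $\|\mathbb E[fO]\|_F\le\|f\|_{L^2}/\sqrt d$ for every scalar function $f$ of $Z$. Taking $f=\varphi(\langle Z,H\rangle)$ gives the first bound in (b).

For the second, take $f=\varphi(\langle Z,H\rangle)-\varphi(u^\top Zv)$. Its $L^2$ norm is at most $C\|H-uv^\top\|_F$, because $B\ge2$. The substitution $Z\mapsto Z(2vv^\top-I)$ shows that $\mathbb E[\varphi(u^\top Zv)O](I-vv^\top)=0$. $\square$

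### A.3 Proof of Proposition 4.1(a)

We bound $\Psi$ one row at a time, using a deterministic perturbation lemma.

**Lemma A.1.** *For $S\succ0$, let $o(m)=(S+mm^\top)^{-1/2}m$ and $f_m(y)=m^\top(S+y^2)^{-1}m$. If $f_\Delta(y)\le\delta^2(1+f_m(y))$ for all $y\ge0$, then*

$$|o(m+\Delta)-o(m)|\le C\delta\sqrt{\log(2+f_m(0))}.$$

*Proof.* Since $|o|\le1$, we may assume $\delta\le1/2$. The integral formula for the inverse square root and the Sherman–Morrison formula give $o(m)=\omega_m(S^{1/2})m$, where

$$
\omega_m(s)=\frac2\pi\int_0^\infty\frac{dy}{(s^2+y^2)(1+f_m(y))}.
$$

By the triangle inequality, $\sqrt{1+f_{m+\Delta}}\in(1\pm\delta)\sqrt{1+f_m}$. Therefore $|\omega_m/\omega_{m+\Delta}-1|\le3\delta$, and

$$|o(m+\Delta)-o(m)|\le3\delta+|\omega_m(S^{1/2})\Delta|.$$

The function $\omega_m(s)$ is nonincreasing, while $s\omega_m(s)$ is nondecreasing and at most one. Thus $\omega_m(s)^2\ge y^2\omega_m(y)^2/(s^2+y^2)$ for all $s,y>0$. It follows that $1\ge|o(m)|^2\ge y^2\omega_m(y)^2f_m(y)$, and hence

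$$\omega_m(y)^2\le\frac{2}{y^2(1+f_m(y))}.$$

Work in an eigenbasis of $S$, with eigenvalues $s_j^2$. Group the indices by the condition $1+f_m(s_j)\in[2^a,2^{a+1})$. If $y$ is the smallest $s_j$ in a group, then over that group $\sum\Delta_j^2/s_j^2\le2f_\Delta(y)\le2^{a+2}\delta^2$. So each group contributes at most $8\delta^2$ to $|\omega_m(S^{1/2})\Delta|^2$. There are at most $1+\log_2(1+f_m(0))$ groups. $\square$

By transposition, it suffices to prove $\|\Psi\|_F\le\Lambda^Cp_1/\sqrt d$. Note that $p_1\ge1/\Lambda$.

**Step 1: reduction to one row.** Fix $i$. View row $i$ of $Z$, $O$ and $H$ as column vectors $z$, $o(z)$ and $r_ih$, with $|h|=1$. Let $Z'$ consist of the other rows of $Z$. Put $g=\langle z,h\rangle$. Then $\langle Z,H\rangle=b+r_ig$, where $b$ depends only on $Z'$.

We symmetrize first under $z\mapsto-z$ and then under the reflection $z\mapsto z-2gh$. Since $o$ is odd in $z$,

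$$
\Psi^\top e_i=\tfrac14\,\mathbb E\big[(\varphi(b+r_ig)-\varphi(b-r_ig))\,(o(z)-o(z-2gh))\big].
$$

The scalar factor is at most $Cr_i(1+|b|+|g|)^B$ in absolute value, and $\sum_i r_i^2=1$. After truncating $b$ and $g$ at $\log d$, it is enough to show

$$
\mathbb E|o(z)-o(z-2gh)|\le\Lambda^Cp_1/\sqrt d. \tag{5}
$$

Let $P'$ be $P$ without row and column $i$. With $S=QZ'^\top P'^2Z'Q$ and $m=p_iQz$, we have $o(z)=(S+mm^\top)^{-1/2}m$. Also $f_m(y)=z^\top\Gamma_yz$, where

$$
\Gamma_y=p_i^2\,(Z'^\top P'^2Z'+y^2Q^{-2})^{-1}.
$$

**Step 2: no coordinate dominates $\Gamma_y$.** We claim that w.o.p., for all $j$ and all $y>0$,

$$
\mathcal R(Q):=\frac{(\Gamma_y)_{jj}}{1+\operatorname{tr}\Gamma_y}\le\frac{\Lambda^Cp_1^2}{d}. \tag{6}
$$

Let $k=\lfloor d/(4\Lambda)\rfloor$. Choose a set $F\subset\{k+1,\dots,2k+1\}\setminus\{j\}$ of size $k$. Regularity gives $1/\Lambda\le q_l\le2\Lambda$ for $l\in F$. Obtain $Q^{(1)}$ from $Q$ by setting $q_j=1$. Obtain $Q^{(2)}$ by also setting $q_l=1$ on $F$.

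For $Q^{(2)}$, diagonalizing $S$ gives $\Gamma_y=\sum_l\xi_l\xi_l^\top/(s_l^2+y^2)$, with vectors $\xi_l$ that do not depend on $y$. Let $U$ be an independent Haar rotation of the coordinates $F\cup\{j\}$. Replacing $Z'$ by $Z'U$ preserves its law and replaces each $\xi_l$ by $U^\top\xi_l$. So w.o.p.

$$\sup_y\mathcal R(Q^{(2)})\le\max_l\frac{\langle\xi_l,e_j\rangle^2}{|\xi_l|^2}\le\frac{\log^2d}{k}.$$

The matrices $\Gamma_y$ for $Q^{(1)}$ and $Q^{(2)}$ agree within a factor $4\Lambda^2$ in the Loewner order. Hence $\sup_y\mathcal R(Q^{(1)})\le\Lambda^C/d$.

To return to $Q$ we need an a priori bound. Let $Z_1$ consist of $k$ rows of $Z'$ with $p_l\ge1/\Lambda$. Put $a=Z_1e_j/|Z_1e_j|^2$ and $a'=Z_1^\top a-e_j$. Then $a'_j=0$, and given $a$ the other entries of $a'$ are independent $N(0,|a|^2)$. So w.o.p. $|a|^2\le2/k$ and $|Qa'|^2\le\Lambda^C$. For every vector $x$,

$$
x_j^2=\big(\langle a,Z_1x\rangle-\langle Qa',Q^{-1}x\rangle\big)^2\le\Big(\Lambda^2|a|^2+\frac{|Qa'|^2}{y^2}\Big)\big(|P'Z'x|^2+y^2|Q^{-1}x|^2\big).
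$$

Consequently $(\Gamma_y)_{jj}\le\Lambda^Cp_i^2(1/d+1/y^2)$. This proves (6) when $y^2\ge d$.

When $y^2<d$, put $V=1/(\Gamma_y)_{jj}$, so that $y^2/p_i^2\le\Lambda^CV$. The Schur complement formula gives $1/\mathcal R=\beta V+\beta'$, where $\beta,\beta'\ge0$ do not depend on $q_j$. Setting $q_j=1$ increases $V$ by at most $y^2/p_i^2$. Thus $\mathcal R(Q)\le\Lambda^C\mathcal R(Q^{(1)})$, which completes the proof of (6).

**Step 3: dyadic levels.** Since $S$ is singular, $\operatorname{tr}\Gamma_y$ decreases continuously from $\infty$ to $0$. Define $y_a$ by $\operatorname{tr}\Gamma_{y_a}=2^a$, for integers $0\le a\le a_*=\lceil2\log_2d\rceil$. These levels and the diagonal of $\Gamma_y$ are invariant under sign flips of the columns of $Z'$. Hoeffding's inequality over those signs, together with (6), gives w.o.p.

$$h^\top\Gamma_{y_a}h\le\delta^22^a\quad\text{for all }a,\qquad \delta=\Lambda^Cp_1/\sqrt d .$$

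For any $\Gamma\succeq0$ of trace one, $\mathbb Ee^{-sz^\top\Gamma z}\le(2s)^{-1/2}$. Chernoff's bound with $s=1/(2x^2)$ gives $\mathbb P(z^\top\Gamma z\le x^2)\le\sqrt e\,x$. Put

$$\nu=\min\Big\{1,\ \min_a(2^{-a}z^\top\Gamma_{y_a}z)^{1/2}\Big\}.$$

Since $z$ is independent of $Z'$, we have $\mathbb P(\nu\le x)\le Cx\log d$. By monotonicity of $\Gamma_y$ in $y$, w.o.p.

$$
h^\top\Gamma_yh\le2\delta^2\nu^{-2}(1+z^\top\Gamma_yz)\qquad\text{for all }y\ge y_{a_*}. \tag{7}
$$

**Step 4: truncation.** Define $\tilde o$ like $o$, with $S+y_{a_*}^2$ in place of $S$. Both vectors are obtained by applying a function of $S+mm^\top$ to $m$, and the function for $\tilde o$ is the smaller one. Therefore

$$|o-\tilde o|^2\le|o|^2-|\tilde o|^2=(1+z^\top\Gamma_{y_{a_*}}z)^{-1}\le\min\{1,(\nu d)^{-2}\}.$$

The truncation error at $z-2gh$ has the same law. By (7) and Lemma A.1, w.o.p. $|\tilde o(z)-\tilde o(z-2gh)|\le\delta\nu^{-1}\log^2d$. Finally, $\mathbb E\min(2,x/\nu)\le Cx\log^2d$ for $x\ge1/d$. This proves (5). $\square$

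### A.4 Proof of Proposition 4.2

Let $\psi(x)=\mathbb E\|P(xH+Z^\perp)Q\|_*$. This function is even and convex, and $J/\sqrt d=\mathbb E\psi'(\chi_B)$. The law $\chi_B$ stochastically dominates $\chi_2$, whose density is $xe^{-x^2/2}$. With $g\sim N(0,1)$, we obtain

$$
\frac J{\sqrt d}\ge\sqrt{\frac\pi2}\,\mathbb E[g\psi'(g)]=\sqrt{\frac\pi2}\sum_{i,j}p_iq_jK_{ij}H_{ij}^2,\qquad K_{ij}=\mathbb E[Z_{ij}O_{ij}]. \tag{8}
$$

Here $\mathbb E[g\psi'(g)]=\mathbb E[\langle Z,H\rangle\langle PHQ,O\rangle]$, and the cross terms vanish by sign symmetry.

The entry $O_{ij}=\partial\|M\|_*/\partial M_{ij}$ is nondecreasing in $Z_{ij}$. Gaussian integration by parts therefore gives $K_{ij}\ge p_iq_j\,\mathbb E\,\partial_{ij}^2\|M\|_*$.

To bound this second derivative, put $o=Oe_j$, $\Omega=e_io^\top-oe_i^\top$ and $R=|Me_j|+|M^\top e_i|$. Direct calculation gives

$$
\langle M,\Omega O\rangle=0,\qquad (\Omega O)_{ij}=1-O_{ij}^2,\qquad -\langle M,\Omega^2O\rangle=\big\|\Omega|M^\top|^{1/2}\big\|_F^2\le2R .
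$$

Expand the inequality $\|M+se_ie_j^\top\|_*\ge\langle M+se_ie_j^\top,e^{s\theta\Omega}O\rangle$ to second order in $s$. The terms of order zero and one agree, so $\frac12\partial_{ij}^2\|M\|_*\ge\theta(1-O_{ij}^2)-\theta^2R$ for every $\theta$. Taking expectations and optimizing over $\theta$,

$$
K_{ij}\ge\frac{p_iq_j\,(1-\mathbb EO_{ij}^2)^2}{2\,(p_i\|Q\|_F+q_j\|P\|_F)}. \tag{9}
$$

If $P=I$, then $\mathbb EO_{ij}^2=1/d$, and (8) and (9) give (b).

For (a) it remains to show that $\mathbb EO_{11}^2\le1-c$. By symmetry assume $q_1\ge p_1$. Using Chevet's inequality, with probability at least $1/2$ we have

$$|Me_1|\ge cq_1\sqrt d,\qquad\|M\|\le Cq_1\sqrt d,\qquad|M_{11}|\le3p_1q_1=o(q_1\sqrt d).$$

On this event $e_1^\top|M|e_1\ge|Me_1|^2/\|M\|\ge cq_1\sqrt d$. The identity $M=O|M|$ gives

$$|M_{11}|\ge|O_{11}|\,e_1^\top|M|e_1-(1-O_{11}^2)^{1/2}\|M\|.$$

This forces $1-O_{11}^2\ge c$ on the event. $\square$

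## Appendix B: Proof of Theorem 4.3

The exponent $N$ enters through the following inequality. We write $k_{<\ell}=\prod_{j<\ell}k_j$ and $k_{>\ell}=\prod_{j>\ell}k_j$.

**Lemma B.1.** *Let $k_1,\dots,k_L>0$ have product $\Phi$. Suppose that $k_1,k_L\ge R$, and that $k_\ell\ge R\min(k_{<\ell},k_{>\ell})$ for $1<\ell<L$. Then $R\le\max(\Phi^{1/N},\Phi^{-1/2})$.*

*Proof.* Suppose not. Then $R>1$ and $R^2\Phi>1$. We first show that every $k_\ell\ge1$.

Otherwise, take the first $\ell$ with $k_\ell<1$. Then $1<\ell<L$ and $k_{<\ell}\ge1$, so $k_{>\ell}<1/R$. Since $k_L\ge R$, there is $j$ with $\ell<j<L$ and $k_{>j-1}<1/R\le k_{>j}$. This gives $k_j<1$. But $k_{<j}=\Phi/k_{>j-1}>1/R$, so the hypothesis gives $k_j\ge1$, a contradiction.

Now induction from the outer layers inward, using (3), gives $k_\ell\ge R^{w_\ell}$. Thus $\Phi\ge R^N$, contrary to our assumption. $\square$

**Normalization and parameters.** We prove the theorem with $2\varepsilon$ in place of $\varepsilon$. Divide layer $\ell$ by $\alpha_\ell$ and keep the notation $W_\ell$. The predictor becomes $\gamma W$, with $\gamma=\prod_\ell\alpha_\ell$. The step size of layer $\ell$ becomes $\lambda_\ell h$, where $h=\eta/\alpha_1$, $\lambda_1=\lambda_L=1$, and $\lambda_\ell=\lambda$ otherwise. The clock is $\rho_t=t\,\Delta\rho$, with $\Delta\rho=h/\sqrt d$.

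Let $\Lambda$ denote the polylog factor in Proposition 4.1(a) for $(\log d)$-regular matrices. Step 4 produces a polylog $\Lambda_1\ge1$ that depends only on $L$ and $B$. Set

$$
\rho^{(1)}=\Lambda_1\log d,\qquad\lambda=\frac1{(\rho^{(1)})^2\Lambda\log d},\qquad\sigma=\frac1{\rho^{(1)}\log d},\qquad\gamma=\frac\sigma{\sqrt d}.
$$

The final time $\rho^{(3)}=\tilde\Theta(d^{1/(2N)})$ is fixed in Step 5, independently of $T$. Choose $h$ so that $\rho_T=\rho^{(3)}$. Then $\delta:=h\sqrt T=\rho^{(3)}\sqrt{d/T}$. We choose $K$ last, so $\delta$ is smaller than any inverse polylog required below.

**Step 1: upper bounds.** Write $W_\ell=U_\ell+\Xi_\ell+D_\ell$, where $D_\ell(t)=\lambda_\ell h\sum_{s<t}\Psi_\ell(s)$ and $\Xi_\ell$ is a martingale. By matrix Azuma, w.o.p. $\|\Xi_\ell\|\le\delta\log d=o(1)$ at all times. We work on this event, and stop all later martingales when it fails.

Let $S_\ell(t)=\lambda_\ell h\sum_{s<t}\|\Psi_\ell(s)\|_F$. We claim that $2+S_\ell(t)\le\kappa_\ell(\rho_t)$, where

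$$
\kappa_1=\kappa_L=C(1+\rho),\qquad\kappa_\ell=\Lambda^{C_\ell}(1+\sqrt\lambda\,\rho)^{w_\ell}\quad(1<\ell<L).
$$

Put $\Pi=\prod_\ell\kappa_\ell$, and argue by induction on time.

While the claim holds, each $P_\ell$ and $Q_\ell$ differs from a nearly orthogonal matrix by Frobenius norm at most $C\Pi/(1+\rho)=o(\sqrt d)$. This uses that each of these products omits an outer layer. So they are $(\log d)$-regular and satisfy the assumptions of Proposition 4.2.

Proposition 4.1(b) then gives $S_1,S_L\le C\rho$. For $1<\ell\le(L+1)/2$, part (a) gives $S_\ell\le\Lambda\lambda\rho\prod_{j<\ell}\kappa_j$. By (3) and the inequality $\lambda\rho(1+\rho)\le(1+\sqrt\lambda\rho)^2$, this closes the induction if the constants $C_\ell$ are chosen from the outside inward. The remaining layers are symmetric.

Consider any product obtained from $W_L\cdots W_1$ by replacing some factors with orthogonal matrices. It has operator norm at most $\Pi$ and Frobenius norm at most $C(\sqrt d+\Pi)$. Hence

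$$
W(t+1)-W(t)=h\sum_\ell\lambda_\ell P_\ell O_\ell Q_\ell+\mathcal E_t,\qquad\|\mathcal E_t\|\le Ch^2\Pi,\quad\|\mathcal E_t\|_F\le Ch^2(\sqrt d+\Pi). \tag{10}
$$

Let $\mathcal J_t=\sum_\ell\lambda_\ell J_\ell(t)$ be the total gain. Every term is nonnegative.

**Step 2: the overlap.** Define $\rho^{(2)}$ by $\Pi(\rho^{(2)})=\sqrt d$, so that $\rho^{(2)}=\tilde\Theta(d^{1/(2N)})$. Up to this time, $\|\gamma W\|_F\le C\sigma$ and hence $\|H-uv^\top\|_F\le C\sigma$. Proposition 4.1(b) gives

$$
\|W_1(I-vv^\top)\|,\ \|(I-uu^\top)W_L\|\le2+C\sigma\rho. \tag{11}
$$

Let $\Phi_t=u^\top W(t)v$. W.o.p. $|\Phi_0|\le\log d/\sqrt d$. Sum (10) and apply Azuma's inequality to the martingale part. In the drift, replacing $uv^\top$ by $H$ costs at most $C\sigma\sum_\ell S_\ell\Pi/\kappa_\ell\le C\sigma\Pi$. So w.o.p., for $\rho_t\le\rho^{(2)}$,

$$
\Phi_t\ge\sum_{s<t}\mathcal J_s\,\Delta\rho-C(\sigma+\delta\log d)\,\Pi(\rho_t)=\sum_{s<t}\mathcal J_s\,\Delta\rho-o\big(\Pi(\rho_t)/\Lambda_1\big). \tag{12}
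$$

**Step 3: lower bounds on the gain.**

*The range $\rho\le\rho^{(1)}$.* Induction from the outside inward gives $S_\ell\le C\Lambda\lambda\rho(1+\rho)=o(1)$ for the inner layers. These layers are therefore nearly orthogonal. Put $a=|W_1v|$ and $a'=|W_L^\top u|$. Then $\Phi\le2aa'$ and $|Q_Lv|\ge a/2$, and (11) gives $\|Q_L\|\le C(1+a)$. By Proposition 4.2(b),

$$
\mathcal J\ge c\,\frac{\|HQ_L^\top\|_F^2}{1+\|Q_L\|}\ge c\,\frac{(a/2-C\sigma(1+a))_+^2}{1+a}.
$$

The same bound holds with $a'$. For a small constant $\rho^{(0)}\le1$, we have $a\ge1/2$ whenever $\rho\le\rho^{(0)}$. So there are constants $c_1,c_2>0$ such that

- $\mathcal J\ge c_1$ for $\rho\le\rho^{(0)}$;
- $\mathcal J\ge c_2\sqrt\Phi$ for $\rho\le\rho^{(1)}$, provided $\Phi\ge b_0:=c_1\rho^{(0)}/2$.

*The range $\rho^{(1)}<\rho\le\rho^{(2)}$.* Suppose $\Phi\ge\Pi/\Lambda_1$. For $\ell\ge2$ we then have $\|Q_\ell\|\ge\kappa_{<\ell}/\Lambda_1$. By (11),

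$$\|Q_\ell(I-vv^\top)\|\le C\Lambda_1(1/\rho^{(1)}+\sigma)\|Q_\ell\|=o(\|Q_\ell\|).$$

So the top right singular vector of $Q_\ell$ is $\pm v+o(1)$. For $Q_1=I$ we may choose it to be $v$. In the same way, the top left singular vector of $P_\ell$ is $\pm u+o(1)$. Proposition 4.2(a) gives

$$\mathcal J\ge c\sum_\ell\lambda_\ell\|P_\ell\|\|Q_\ell\|\min(\|P_\ell\|,\|Q_\ell\|).$$

Put $k_\ell=\|Q_{\ell+1}\|/\|Q_\ell\|$ for $\ell<L$, and $k_L=\Phi/\|Q_L\|$. Their product is $\Phi$. Also $\|Q_\ell\|=k_{<\ell}$ and $\|P_\ell\|\ge k_{>\ell}$, and all these norms are at least $1/2$. Hence

$$
\mathcal J\ge c\,\Phi\max\Big\{\frac1{k_1},\ \frac1{k_L},\ \max_{1<\ell<L}\frac{\lambda\min(k_{<\ell},k_{>\ell})}{k_\ell}\Big\}.
$$

Apply Lemma B.1 after multiplying $k_1$ and $k_L$ by $\sqrt\lambda$. This gives a constant $c_3>0$ with

$$
\mathcal J\ge c_3\sqrt\lambda\,\Phi\,\min\{(\lambda\Phi)^{1/2},(\lambda\Phi)^{-1/N}\}. \tag{13}
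$$

**Step 4: a barrier.** Let $f(\rho,\Phi)$ equal $c_2\sqrt\Phi$ for $\rho\le\rho^{(1)}$, and the right side of (13) afterwards. It is increasing in $\Phi$. Let $b$ solve $b'=f(\rho,b)/2$ with $b(\rho^{(0)})=b_0$.

On $[\rho^{(0)},\rho^{(1)}]$ we have $b\asymp(1+\rho)^2$. In particular, $\lambda b(\rho^{(1)})\asymp1/(\Lambda\log d)$. Afterwards, in the variables $x=\sqrt\lambda\rho$ and $\tilde b=\lambda b$,

$$\frac{d\tilde b}{dx}=\frac{c_3}2\min(\tilde b^{3/2},\tilde b^{1-1/N}).$$

So $\tilde b$ reaches one by time $x=C\sqrt{\Lambda\log d}$, and $\tilde b^{1/N}$ grows linearly from then on. It follows that $\tilde b\ge(1+x)^N/(\Lambda\log d)^C$ for $\rho\ge\rho^{(1)}$. Since $\Pi\le\Lambda^C(1+\rho)^2(1+x)^{N-2}$, in both ranges

$$b\ge\Pi/\Lambda_1,\qquad\Lambda_1:=(\Lambda\log d)^C.$$

The constant $C$ does not depend on $\lambda$, $\sigma$ or $\delta$, so our choice of parameters is not circular.

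We claim that $\Phi_t\ge b(\rho_t)$ on $[\rho^{(0)},\rho^{(2)}]$. If this holds at earlier times, then (12) and Step 3 give

$$
\Phi_t\ge(1-o(1))\Big(c_1\rho^{(0)}+\int_{\rho^{(0)}}^{\rho_t}f(\rho,b)\,d\rho\Big)-o(b(\rho_t))=(2-o(1))\,b(\rho_t).
$$

The Riemann sum error is negligible because $\Delta\rho\le1/d$. This closes the induction.

Thus $\Pi/\Lambda_1\le\Phi\le\Pi$, and consequently $\kappa_\ell/\Lambda_1\le\|W_\ell\|\le\kappa_\ell$. These are the growth laws in the theorem.

**Step 5: convergence.** Put $Y=\gamma W$ and $\theta=1-\|E\|_F^2=2u^\top Yv-\|Y\|_F^2$. At the last step before $\rho^{(2)}$,

$$\theta\ge(2-o(1))\sigma/\Lambda_1-C\sigma^2\ge\sigma/\Lambda_1.$$

For $\rho\ge1$, write $Q=Q_L$ and $P=P_1$, and define

$$
\mathcal D=\gamma\rho\,\big(\operatorname{tr}(E|Q|E^\top)+\operatorname{tr}(E^\top|P^\top|E)\big).
$$

We claim that

$$
\varepsilon\le\|E\|_F\le1\quad\Longrightarrow\quad\mathcal D\ge c\varepsilon^4\theta. \tag{14}
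$$

Since $\|W_L\|\le C\rho$, operator monotonicity of the square root gives $|Y|\preceq C\gamma\rho|Q|$. Similarly $|Y^\top|\preceq C\gamma\rho|P^\top|$. Therefore

$$
\big\|E|Y|^{1/2}\big\|_F+\big\||Y^\top|^{1/2}E\big\|_F\le C\sqrt{\mathcal D}. \tag{15}
$$

*Case $\|Y\|\le1/2$.* Let $a$ and $a'$ be the lengths of $|Y|^{1/2}v$ and $|Y^\top|^{1/2}u$. Since $E^\top u=v-Y^\top u$, the vector $|Y|^{1/2}E^\top u$ has length at least $a-a'/2$. Likewise $|Y^\top|^{1/2}Ev$ has length at least $a'-a/2$. By (15), $a+a'\le C\sqrt{\mathcal D}$. Hence $\theta\le2u^\top Yv\le2aa'\le C\mathcal D$.

*Case $\|Y\|>1/2$.* Let $x,z$ be a top singular pair of $Y$. By (15), $|Ez|+|E^\top x|\le C\sqrt{\mathcal D}$. Since $E^\top x=\langle u,x\rangle v-\|Y\|z$, the vector $z$ is within $C\sqrt{\mathcal D}$ of $\pm v$. Thus $|Ev|\le C\sqrt{\mathcal D}$.

Next, $\|Y-\gamma D_LQ\|_F\le C\sigma$, $\|Y\|_F\le2$ and $\|D_L\|_F\le C\rho$. Two applications of Cauchy–Schwarz give

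$$
\langle E,\gamma D_LQ\rangle^2\le\gamma\operatorname{tr}(E|Q|E^\top)\,\|D_L\|_F\,\|\gamma D_LQ\|_F\le C\mathcal D .
$$

So $\varepsilon^2\le\|E\|_F^2=u^\top Ev-\langle E,Y\rangle\le C\sqrt{\mathcal D}+C\sigma$. This proves (14).

Combine (14) with Proposition 4.2(b) and the inequality $q^2/(1+q)\ge q-1$. For a constant $c_4>0$,

$$
2\gamma\|E\|_F\,\mathcal J\ge c_4\varepsilon^4\theta/\rho-C\gamma\qquad\text{whenever }\varepsilon\le\|E\|_F\le1. \tag{16}
$$

Let $g(\rho)=\frac\sigma{2\Lambda_1}(\rho/\rho^{(2)})^{c_4\varepsilon^4/2}$, and define $\rho^{(3)}$ by $g(\rho^{(3)})=2$. The ratio $\rho^{(3)}/\rho^{(2)}$ is at most a polylog. So $\gamma(\sqrt d+\Pi)$ and $\|E\|_F$ stay below a polylog throughout the run. By (10) and Azuma's inequality, w.o.p. for all $t'\le t\le T$,

$$
\theta_t-\theta_{t'}\ge\sum_{t'\le s<t}2\gamma\|E_s\|_F\,\mathcal J_s\,\Delta\rho-\delta\cdot\mathrm{polylog}. \tag{17}
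$$

For $K$ large, the last term is $o(\sigma/\Lambda_1)$. So is $\gamma\rho^{(3)}$.

If $\|E\|_F$ stayed above $\varepsilon$, then (16), (17) and induction would give $\theta\ge g$ up to time $\rho^{(3)}$. This is impossible, since $\theta\le1$. Hence $\|E\|_F\le\varepsilon$ at some time. As $\mathcal J\ge0$, (17) then gives $\|E_T\|_F^2\le\varepsilon^2+o(1)$. $\square$

## Appendix C: Proof of Theorem 5.1

We first show that the noise from different layers cannot cancel.

**Lemma C.1.** *Fix $\ell$. Suppose that all layers are invertible and that $Q_\ell$ is $\Lambda$-regular for a polylog $\Lambda\ge\log d$. For $j\le\ell$, let $Y_j=W_\ell\cdots W_{j+1}O_jQ_j$, and suppose $\|Y_j\|_F\le d$ for every $G$. Then $Y=\sum_{j\le\ell}Y_j$ satisfies $\mathbb E_H\|Y\|_F^2\ge d/\Lambda^C$.*

*Proof.* Put $A=(P_\ell P_\ell^\top)^{-1/2}$ and $U=AP_\ell$, which is orthogonal. Then

$$UY_j=AP_jO_jQ_j=A\nabla F_j(G),\qquad F_j(G)=\|P_j^\top GQ_j^\top\|_*.$$

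Since $F_j$ is convex and $A\succ0$, this bounded vector field has nonnegative distributional divergence. Gaussian integration by parts gives

$$
\mathbb E_H\langle G,UY_j\rangle\ge\mathbb E\big[\varphi'(\langle Z,H\rangle)\langle H,UY_j(Z)\rangle\big]\ge-Cd .
$$

The term $j=\ell$ is much larger. Let $M=P_\ell^\top GQ_\ell^\top$, $p_i=s_i(P_\ell)$ and $k=\lfloor d/(4\Lambda)\rfloor$. The trace rearrangement inequality and AM–GM give

$$
\langle G,UY_\ell\rangle=\operatorname{tr}(|P_\ell|^{-1}|M^\top|)\ge\sum_i\frac{s_i(M)}{p_i}\ge k\Big(\prod_{i\le k}\frac{s_i(M)}{p_i}\Big)^{1/k}.
$$

Let $G_k$ consist of the first $k$ rows of $G$ in the left singular basis of $P_\ell$. Deleting rows cannot increase singular values, so

$$\prod_{i\le k}s_i(M)\ge\prod_{i\le k}p_i\,s_i(G_kQ_\ell^\top).$$

A $k\times4k$ Gaussian matrix has least singular value at least $\sqrt k/2$ w.o.p. Regularity and (2) therefore give $s_k(G_kQ_\ell^\top)\ge\sqrt k/(2\Lambda)$ w.o.p.

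Altogether, $\mathbb E_H\langle G,UY\rangle\ge d^{3/2}/\Lambda^C$. The claim follows from Cauchy–Schwarz and $\mathbb E_H\|G\|_F^2\le2d^2$. $\square$

**Setup.** The proof uses only that $H$ is a unit matrix determined by the past. We may therefore rescale so that $\max\alpha_\ell=1$. Put $\rho=\sqrt{T/d}\ge1$. We may assume that $\rho^N$ is at most $\sqrt d$ divided by a large polylog, chosen last. Otherwise the theorem follows from $\operatorname{sr}\ge1$. In particular, $T\le d^2$.

Write $W_\ell=\bar W_\ell+D_\ell$, with $D_\ell(t)=\sum_{s<t}\eta_s\Psi_\ell(s)$. By matrix Azuma, w.o.p. $\|\bar W_\ell(t)\|\le\tau_t\log d$ for all $t\le T$. We stop all martingales when this fails. Define

$$
R_\ell=\bar W_\ell\cdots\bar W_1,\qquad b_\ell(t)=\frac{\|R_\ell(t)\|_F}{\sqrt d\,\tau_t^\ell}.
$$

We will show that w.o.p.

$$
b_\ell(t)\ge\beta_\ell\qquad\text{for all }\ell\text{ and all }t\le T, \tag{18}
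$$

and that the same holds for the products $\bar W_L\cdots\bar W_{L-\ell+1}$.

The inverse polylogs $\beta_\ell$ are defined recursively. Put $\beta_0=1$ and $\vartheta_\ell=(\beta_{\ell-1}/\log d)^{C_*}$, with $C_*$ a large constant. Choose $\beta_\ell$ so that

$$2^L\beta_\ell\le\log^{-K_0L}d,\qquad\beta_\ell\le\vartheta_\ell/\log^{2L+1}d.$$

The first condition gives $b_\ell(0)\ge2^L\beta_\ell$. Then take $\zeta=\log^{-K}d$, with $K$ large in terms of all these exponents. For now, assume $\eta_t\le\zeta\tau_t$ for every $t$. Let $t$ be the first time at which (18) or its counterpart fails, or $t=T$ if there is no such time.

**Step 1: the drift is small up to time $t$.** We claim that

$$
\|D_\ell(s)\|_F\le\tilde O(\rho^{w_\ell})\,\tau_s\qquad\text{for }s\le t. \tag{19}
$$

Suppose (19) holds at time $s$, and divide all layers by $\tau_s$. Consider a product of distinct layers, possibly with one layer replaced by an orthogonal matrix. Substituting $\bar W_j$ for each $W_j$ changes it by at most

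$$\tilde O(\rho^N)\le\zeta\sqrt d \tag{20}$$

in Frobenius norm.

If $s<t$, then $R_\ell/\tau_s^\ell$ has at least $\beta_\ell^2d/(2\log^{2L}d)$ singular values above $\beta_\ell/2$. A perturbation of size (20) has at most $16\zeta^2d/\beta_\ell^2$ singular values above $\beta_\ell/4$. By Weyl's inequalities, $Q_{\ell+1}/\tau_s^\ell$ is $(\log d/\beta_\ell)^C$-regular. The same argument applies to the normalized $P_\ell$.

Proposition 4.1(a), (19) and (3) now give $\|\Psi_\ell(s)\|_F\le\tilde O(\rho^{w_\ell-1})/\sqrt d$. By Cauchy–Schwarz, $\sum_{s'\le s}\eta_{s'}\le\sqrt T\,\tau_{s+1}$. This yields (19) at time $s+1$. The polylog for layer $\ell$ depends only on the $\beta_j$ and on the polylogs of layers further out, so the induction closes.

**Step 2: the bulk is replenished.** For $s<t$, write $R_\ell(s+1)=R_\ell(s)+\eta_s\bar Y+\eta_s^2\mathcal E$, where

$$
\bar Y=\sum_{j\le\ell}\bar W_\ell\cdots\bar W_{j+1}(O_j-\Psi_j)\bar W_{j-1}\cdots\bar W_1 .
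$$

We have $\|\bar Y\|\le C\tau_s^{\ell-1}\log^Ld$ and $\|\mathcal E\|\le C\tau_s^{\ell-2}\log^Ld$. Therefore

$$
\|R_\ell(s+1)\|_F^2-\|R_\ell(s)\|_F^2\ge2\eta_s\langle R_\ell,\bar Y\rangle+\eta_s^2\|\bar Y\|_F^2-C\eta_s^2\,d\,\tau_s^{2\ell-2}(b_\ell(s)+\zeta)\log^{2L}d. \tag{21}
$$

Lemma C.1, the bound (20) and $\|\Psi_j\|_F\le C$ give $\mathbb E_H\|\bar Y\|_F^2\ge\vartheta_\ell\,d\,\tau_s^{2\ell-2}$.

Two martingales arise when we sum (21) over an interval ending at time $t$.

- The terms $2\eta_s\langle R_\ell,\bar Y\rangle$ are centered. By Proposition 4.1(c), they are conditionally sub-Gaussian with scale $C\eta_s\sqrt d\,\tau_s^{2\ell-1}\log^{2L}d$.
- The centered terms $\eta_s^2(\|\bar Y\|_F^2-\mathbb E_H\|\bar Y\|_F^2)$ are bounded by $C\zeta\eta_sd\,\tau_s^{2\ell-1}\log^{2L}d$.

By Azuma's inequality and a union bound over all intervals, their total is w.o.p. at most

$$C(d^{-1/2}+\zeta)\,d\,\tau_t^{2\ell}\log^{2L+1}d=o(\beta_\ell^2)\,d\,\tau_t^{2\ell}.$$

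**Step 3: no first failure.** Suppose $b_\ell(t)<\beta_\ell$. The other family of products is handled by transposition. Let $t'<t$ be the last time with $b_\ell(t')\ge2^L\beta_\ell$ or $\tau_{t'}^2\le\tau_t^2/2$.

One step changes $b_\ell$ by at most $C\zeta\log^Ld$, and it changes $\tau^2$ by a factor of at most $1+\zeta^2$. So on $[t',t]$ we have $b_\ell\le2^{L+1}\beta_\ell$ and $\tau_s^2\ge\tau_t^2/3$. There the last term of (21) is at most half the expected value of the second. Summing gives

$$
b_\ell(t)^2\ge3^{-L}\Big[b_\ell(t')^2+\frac{\vartheta_\ell}2\Big(1-\frac{\tau_{t'}^2}{\tau_t^2}\Big)\Big]-o(\beta_\ell^2).
$$

Under either condition defining $t'$, the right side exceeds $\beta_\ell^2$. This contradiction proves (18).

At time $T$, (18) and (20) give $\|W\|_F\ge\frac12\beta_L\sqrt d\,\tau_T^L$. The bound (19) gives $\|W\|\le\tilde O(\rho^N)\tau_T^L$. Thus $\operatorname{sr}(W)\ge\tilde\Omega(d/\rho^{2N})$, as claimed.

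**Large constant step sizes.** It remains to treat a constant $\eta>\zeta$. Put $t_0=\lceil\zeta^{-2}\rceil$. Then $\eta\le\zeta\tau_s$ for all $s\ge t_0$. We prove (18) only for times $t\ge8^\ell t_0$, which include $T$.

In Step 1, use $\|\Psi_\ell\|_F\le C$ during the first $8^Lt_0$ steps. This adds at most $C\tau_s/\zeta$ to (19), which is a polylog multiple of $\tau_s$. In Step 3, we have $\tau_{\lfloor t/4\rfloor}^2\le\tau_t^2/2$, so $t'\ge t/8\ge8^{\ell-1}t_0$. On $[t',t)$ the steps are therefore small and the normalized $Q_\ell$ is regular. This is all that Steps 2 and 3 require. $\square$

## Appendix D: Norm Minimization and Large Batches

For $d\le n\le cd^2$, apply (4) to the three matrix norms. W.o.p., every $Y=\sum_ia_iX_i$ satisfies

$$
\|Y\|\le C\sqrt n\,|a|,\qquad\|Y\|_F\ge cd\,|a|,\qquad\|Y\|_*\ge cd^{3/2}|a|. \tag{22}
$$

**Proof of Proposition 5.3.** The labels are nonzero, so $\hat W\ne0$. By the Lagrange condition, some $Y$ in the span of the $X_i$ has $s_i(Y)=s_i(\hat W)^{1/k}$ for all $i$. Jensen's inequality and (22) give

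$$\operatorname{sr}(\hat W)/d\ge(\operatorname{sr}(Y)/d)^k\ge(cd/n)^k.\qquad\square$$

**Proof of Theorem 5.4.** Let $a_i=\langle X_i,E\rangle$ be the residuals, so that $G=\sum_i a_iX_i$. W.o.p. $|a(0)|\le3\sqrt n$. Put $\underline\alpha=\min_\ell\alpha_\ell$ and $\gamma=\prod_\ell\alpha_\ell=\sigma/\sqrt d$.

Along the flow, $\|\dot W_\ell\|\le1$. So for $t\le\underline\alpha/(2L)$, all singular values of $W_\ell$ lie in $\alpha_\ell(1\pm1/(2L))$. Keeping only the layer with the smallest initial scale and using (22),

$$
\frac d{dt}\frac{|a|^2}2=-\sum_\ell\|P_\ell^\top GQ_\ell^\top\|_*\le-\frac\gamma{2\underline\alpha}\|G\|_*\le-\frac{c\sigma d}{\underline\alpha}|a| .
$$

The residuals therefore vanish by time $t_*=C\underline\alpha\sqrt n/(\sigma d)$. This is at most $\underline\alpha/(2L)$ when $n\le c\sigma^2d^2$. Up to that time, $\|W-W(0)\|_F\le C\sqrt d\,\gamma t_*/\underline\alpha\le C\sqrt n/d$. $\square$

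**Proof of Theorem 5.5.** All constants in this proof are absolute. Let $\mathbb P_0$ be the law of (1) when each $G$ is replaced by an independent standard Gaussian matrix. By Lemma 3.1, the likelihood ratio of the true process is a product of $T$ factors $\varphi$. Each has conditional second moment at most $C2^B$. Hence, for every event $\mathcal A$,

$$
\mathbb P(\mathcal A)\le e^{C_0n}\,\mathbb P_0(\mathcal A)^{1/2}. \tag{23}
$$

Under $\mathbb P_0$, each update of either layer is Haar distributed given the past. After division by a deterministic scale, each layer therefore has the law of $S=\sum_{t=0}^Ta_tO_t$, with $\sum a_t^2=1$ and independent Haar matrices $O_t$.

*Largest singular value.* Always $\|S\|\le\sqrt{T+1}$. For unit vectors $x,z$, the variable $x^\top Sz$ is sub-Gaussian with scale $C/\sqrt d$. A net argument gives $\|S\|\le C\sqrt{n/d}$ outside an event of $\mathbb P_0$-probability $e^{-(2C_0+2)n}$.

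*Bulk in expectation.* We claim that there is $c_0>0$ such that, for large $d$ and all weights, $S$ has on average at least $(1/2+2c_0)d$ singular values above $2c_0$.

Expand the moments of $S^\top S$ into words in the $O_t$. Only words in which every index occurs an even number of times contribute, and their total weight is bounded for each moment. The normalized expected trace of a fixed word tends to one if the word reduces to the identity, and to zero otherwise (Collins and Śniady, 2006). So all moments are bounded, and the first two are $1$ and $2-\sum a_t^4+o(1)$.

If the claim failed, some subsequential limit of the expected spectral law would have mass at least $1/2$ at zero. Cauchy–Schwarz would force $\sum a_t^4\to0$. Then only noncrossing pairings survive, and the limit is the Marchenko–Pastur law of ratio one. That law has no atom, a contradiction.

*Bulk with high probability.* Let $f(S)=\sum_i\min\{1,(s_i(S)/c_0-1)_+\}$. As a function of $(O_t)_t$, it is $(\sqrt d/c_0)$-Lipschitz in the Euclidean metric. On a product of components of the orthogonal group, a $b$-Lipschitz function falls $x$ below its mean with probability at most $e^{-cdx^2/b^2}$ (Meckes, 2019, Theorem 5.17).

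We can move between components by flipping the last column of some of the $O_t$. This changes $S$ by a matrix of rank at most one, and hence changes $f$ by at most one. So outside an event of $\mathbb P_0$-probability $e^{-cd^2}$, at least $(1/2+c_0)d$ singular values of $S$ exceed $c_0$.

*Conclusion.* Since $d\le n\le cd^2$, (23) transfers these bounds to both layers of the true process. The product of the two normalized layers then has at least $2c_0d$ singular values above $c_0^2$. Its operator norm is at most $C\min(T,n/d)=Cn/\max(B,d)$. This gives the stated bound on the stable rank. $\square$
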